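# Which node covariates drive a network? Optimal selection and a computational dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are often recorded together with many node covariates, few of which are related to network structure. We determine how many vertices are needed to find $s$ relevant covariates among $p$ in a random dot product graph, including when its latent positions cannot be estimated consistently. The answer is governed by one subspace of the latent space. It is the smallest subspace that contains the mean position and the spectrally visible directions, and is invariant under both the second moment of the positions and the covariance explained by the covariates. When the covariates act inside this subspace, a polynomial-time method selects them from $n\gg s\log p$ vertices, as if the positions were observed, even at bounded average degree. For Gaussian weighted networks away from the critical spectral value, we prove that this criterion is exact. If it fails, $n\gg s\log p$ vertices still suffice statistically, but under the bipartite planted clique conjecture the polynomial-time sample size is $s^{2+o(1)}$. For the sparse two-block model, we give an optimal algorithm above the Kesten–Stigum threshold and a low-degree lower bound everywhere below it.

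## 1 Introduction

The vertices of a network usually come with data of their own. Web pages have text, proteins have annotations, and social media accounts have profiles. These covariates may outnumber the vertices. Once a test has shown that they are associated with the network, the next question is which of them are responsible.

Fuchs-Kreiß and Levin (2025) propose a natural approach under the random dot product graph (RDPG): embed the network, and regress the estimated latent positions on the covariates by group LASSO. Their error bound contains the largest row-wise error of the embedding, and they leave open whether the relevant covariates can be selected when the positions are estimated. The difficulty is greatest in sparse networks. At bounded average degree, a positive fraction of the vertices are isolated and no embedding of the network is consistent. Weak latent directions may be missing from the spectrum altogether.

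We show that consistency of the embedding is unnecessary. It is enough to have one vector of vertex weights that correlates with a latent direction. Multiplying the adjacency matrix by that vector gives the response of an ordinary sparse regression. The response and its fitted values are new weight vectors, which correlate with new directions. Network and covariates can thus take turns exposing latent structure. Our main theorem says that, in the Gaussian model and under a planted clique conjecture, whatever this process misses is computationally hard to find.

**Contribution.** We give a polynomial-time method for selection and estimation at the rates available with observed positions (Theorem 3.1). It allows binary or weighted edges, bounded average degree, and sub-Gaussian covariates with unknown covariance. We then classify the non-critical Gaussian RDPGs of every fixed dimension. An explicit algebraic condition decides whether polynomial-time selection needs about $s\log p$ or about $s^2$ vertices (Theorem 3.4). Finally, we study the same transition in sparse binary networks (Theorem 3.6).

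### 1.1 Prior Work

Fosdick and Hoff (2015) and Lee et al. (2019) test for dependence between a network and its node attributes. Closest to our problem, besides Fuchs-Kreiß and Levin (2025), are two papers on selection. Shen and Wang (2025) screen covariates against spectral information from the network. Crenshaw et al. (2026) combine a group LASSO with a correction for the error in estimated positions. To our knowledge, neither the optimal sample size at bounded degree nor the criterion for its efficient attainability was known.

Deshpande et al. (2018), Aubin et al. (2019) and Duranthon and Zdeborová (2023) study how covariates move the threshold for recovering latent structure. There the coefficients are dense and $p$ is proportional to $n$.

The gap between $s$ and $s^2$ is familiar from sparse PCA and sparse CCA (Berthet and Rigollet, 2013; Gao et al., 2017), and the estimators in Section 2.2 adapt those of the latter paper. Our reductions use Gaussianization, cloning and rotations from Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020). The new step is to generate the network first, and then shape the hidden vector of a clique instance into an approximate draw from the posterior of the positions. The two approximations we use go back to the spherical spin glass (Kosterlitz et al., 1976) and the random-cluster representation (Edwards and Sokal, 1988).

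Our subspace is a two-matrix version of the controllable subspace of Kalman (1963). The part generated by the mean and second moment alone reflects the information in iterated degrees (Bickel et al., 2011). That learned directions can unlock further ones is known for multi-index regression (Abbe et al., 2022; Troiani et al., 2025).

### 1.2 Roadmap and Notation

Section 2 describes the model and methods, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

For a matrix $M$, we write $M_j$ for its $j$-th row as a column vector and $M_I$ for the rows in a set $I$. We write $\|M\|$, $\|M\|_F$ and $\|M\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $\|M\|_{2,\infty}=\max_j\|M_j\|$. The projection onto a subspace $V$ is $P_V$. The symbols $c$, $K'$ and $\lesssim$ involve positive constants depending only on fixed parameters. "With high probability" means with probability tending to one. We put
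$$\ell=\log(np),\qquad \varepsilon_n=\sqrt{s\ell/n}.$$
Algorithms may use real arithmetic and draw Gaussian and uniform variables.

## 2 Setup and Methodology

We observe a symmetric matrix $A\in\mathbb R^{n\times n}$ and covariates $Z\in\mathbb R^{n\times p}$. The latent positions $X\in\mathbb R^{n\times d}$ are unobserved. The pairs $(X_i,Z_i)$ are i.i.d., and $Z_i$ has mean zero and covariance $\Sigma_Z$. Define
$$\mu=\mathbb EX_1,\qquad \Delta=\mathbb EX_1X_1^\top,\qquad B=\Sigma_Z^{-1}\,\mathbb EZ_1X_1^\top,\qquad C=B^\top\Sigma_ZB.$$
Thus $C$ is the covariance of the positions that the covariates explain. The model is
$$X_i=\mu+B^\top Z_i+E_i,\qquad A_{ij}=\frac1nX_i^\top X_j+N_{ij},\tag{1}$$
where $N$ is edge noise. By the definition of $B$, the residual $E_i$ is centered and uncorrelated with $Z_i$. When it is independent of $Z_i$, we have the linear model of Fuchs-Kreiß and Levin (2025).

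Our target is $S=\{j:B_j\ne0\}$, which is unchanged by rotations of the latent space. We write $\beta=\min_{j\in S}\|B_j\|$. Every $B_j$ lies in $\operatorname{range}(C)$.

### 2.1 The Relay LASSO

For a fixed matrix $Y$ of vertex weights, $AY$ has conditional mean $XM$, where $M=X^\top Y/n$. Regressing $AY$ on $Z$ therefore estimates $BM$. Using the responses as new weights replaces $M$ by about $\Delta M$, and using the fitted values replaces it by about $CM$.

**Definition 2.1.** For a subspace $W\subseteq\mathbb R^d$, the *accessible subspace* $V(W)$ is the smallest subspace that contains $\mu$ and $W$ and is invariant under both $\Delta$ and $C$.

Fix an integer $L\ge d$ and $w\in(0,1/(L+2)]$. Split the vertices into blocks $I_1,\dots,I_{L+1}$ of size $m=\lfloor wn\rfloor$ and a remainder $I_0$.

A *seed* is a matrix $Y$ with $n$ rows and a bounded number of columns, each of norm at most $\sqrt n$. It is supported on $I_0$ and computed from the edges and covariates inside $I_0$. Its first column is the indicator of $I_0$, and the *trivial seed* has no other column.

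Starting from a seed, the *relay LASSO* performs the following steps for $t=1,\dots,L+1$.

1. Clip the entries of $Y$ to $[-n^{1/4},n^{1/4}]$, and set $R=A_{I_t}Y$.
2. With $\alpha=K_1\|Y\|_F\sqrt\ell/n$ for a constant $K_1$, compute
$$\hat\Theta\in\operatorname*{argmin}_\Theta\ \frac1{2m}\|R-Z_{I_t}\Theta\|_F^2+\alpha\sum_{j=1}^p\|\Theta_j\|.\tag{2}$$
3. Append to $Y$ the columns of $R$ and of $Z_{I_t}\hat\Theta$, extended by zero outside $I_t$.

We draw three outputs from the last round.

*Selection.* For a threshold $\tau>0$, let $\hat S=\{j:\|\hat\Theta_j\|>\tau\}$.

*Refinement.* Pair up the rows of the last regression and take differences within pairs, which removes the intercept. Start from $T=\emptyset$. Solve (2) on these data, with $m$ now the number of pairs and with the rows in $T$ unpenalized. Reset $T$ to the set of rows of norm above $\tau$. Let $\hat S^{\rm ref}$ be the result after $\lceil\log_2p\rceil+1$ repetitions. This is a group version of the multi-stage method of Zhang (2013).

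*Estimation.* Let $Y^*$ consist of the clipped columns $R$ appended in round $L$, and let $\hat\Theta^*$ be the corresponding columns of the last fit. Let $\hat U$ and $\hat D$ hold the top $d$ eigenvectors and eigenvalues of
$$\hat G=\frac1n\sum_{i\ne j}A_{ij}Y^*_iY_j^{*\top}.$$
Set $\hat B=\hat\Theta^*\hat U\hat D^{-1/2}$.

The next definition describes what we need from a seed.

**Definition 2.2.** A sequence of weight matrices $Y$ *reaches* $x\in\mathbb R^d$ if there are random vectors $u=O_P(1)$ with $X^\top Yu/n=x+o_P(1)$.

The vectors $u$ need not be observable. The reached vectors form a subspace, and every seed reaches $\mu$.

### 2.2 Dyadic Regression

When no useful seed is available, we estimate $BB^\top$ directly. Take disjoint vertex sets $I,I'$ of size $m=\lfloor n/2\rfloor$ and let
$$\mathcal L(\Psi)=\frac1{2m^2}\left\|nA_{I,I'}-Z_I\Psi Z_{I'}^\top\right\|_F^2.$$
Let $\hat\Psi_1$ minimize the convex function $\mathcal L(\Psi)+K_1\sqrt{\ell/n}\,\|\Psi\|_1$. Let $\hat\Psi_0$ minimize $\mathcal L$ over matrices of rank at most $d$ supported on $T\times T$ for some $|T|\le s$. The second estimator requires an exhaustive search.

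## 3 Main Results

Throughout, $d$, $\mu$, $\Delta$, $C$ and a constant $K$ are fixed, with $\Delta$ invertible and $C\neq0$. Everything else may vary with $n$.

**Assumption 1.** We have $\mathbb E\exp(\|X_1\|^2/K^2)\le2$, and $\mathbb E\exp((u^\top Z_1)^2/K^2)\le2$ for all unit vectors $u$. Further, $\Sigma_Z\succeq I/K$ and $|S|\le s$.

**Assumption 2.** Given $(X,Z)$, the variables $N_{ij}$, $i<j$, are independent, centered and $(K/n,K)$-sub-gamma. That is, their conditional log moment generating functions are at most $Kt^2/\{2n(1-K|t|)\}$ for $|t|<1/K$.

**Assumption 3.** We have $\varepsilon_n\to0$ and $\ell=o(n^{1/4})$.

Assumption 2 covers binary networks with bounded positions and edge probabilities $\rho_nX_i^\top X_j$, after dividing the adjacency matrix by $n\rho_n$. It requires only that $n\rho_n$ stay bounded away from zero. It also covers Gaussian noise of variance $1/n$.

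### 3.1 Selection and Estimation

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and that $K_1$ is large enough. Suppose that the seed reaches every vector in $W$, and put $V=V(W)$. Let $\tau=o(\beta)$.*

*(a) For fixed $c>0$, let $S_c=\{j\in S:\|P_VB_j\|\ge c\|B_j\|\}$. Then*
$$|\hat S\setminus S|+|S_c\setminus\hat S|=O_P(\varepsilon_n^2/\tau^2).$$
*In particular, $|\hat S\,\triangle\,S|=O_P(\varepsilon_n^2/\tau^2)$ if $\operatorname{range}(C)\subseteq V$.*

*(b) If $\operatorname{range}(C)\subseteq V$, $E_1$ is independent of $Z_1$, and $\tau\gg\sqrt{\ell/n}$, then $\hat S^{\rm ref}=S$ with high probability.*

*(c) If $V=\mathbb R^d$, there are random orthogonal matrices $Q$ such that*
$$\|\hat B-BQ\|_F=O_P\big(\sqrt{s\ell/n}\big),\qquad\sum_{j=1}^p\|\hat B_j-Q^\top B_j\|=O_P\big(s\sqrt{\ell/n}\big).$$

Appendix A contains the proof. Part (b) gives exact selection whenever $\beta\gg\sqrt{\ell/n}$, the usual condition for regression with an observed response. No embedding error appears in any of the bounds.

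**Remark 3.2.** If $\mu,\Delta\mu,\dots,\Delta^{d-1}\mu$ are linearly independent, the trivial seed already gives $V=\mathbb R^d$. This fails only on a proper algebraic set of parameters, and it is unaffected by rescaling the positions. For a generic binary RDPG, Theorem 3.1 therefore applies at every positive constant average degree, even when there is no giant component.

Dyadic regression needs no condition on the accessible subspace, but its efficient version needs more vertices.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold and that $K_1$ is large enough. If $s^2\ell=o(n)$, then*
$$\|\hat\Psi_1-BB^\top\|_F=O_P\big(s\sqrt{\ell/n}\big).$$
*If the edge noise is Gaussian, then $\|\hat\Psi_0-BB^\top\|_F=O_P(\varepsilon_n)$, with no further condition on $s$.*

The proof is in Appendix B.

### 3.2 A Dichotomy for Gaussian Networks

From now on, $s\to\infty$, $s^2=o(p)$, and $\log p$ is of the same order as $\log n$. Suppose that $\Sigma_E=\Delta-\mu\mu^\top-C$ is positive definite. Let $\mathcal G$ be the class of models (1) with the given $(\mu,\Delta,C)$ in which:

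- $Z_i\sim\mathcal N(0,\Sigma_Z)$, with $\Sigma_Z$ unknown and $I/K\preceq\Sigma_Z\preceq KI$;
- $E_i\sim\mathcal N(0,\Sigma_E)$, independently of $Z_i$;
- $N$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it;
- $|S|\le s$ and $\beta^2\ge1/(Ks)$.

We take $K$ large enough in terms of $(\mu,\Delta,C)$. A selector is *consistent* if $|\hat S\,\triangle\,S|/s\to0$ in probability, uniformly over the class. Define
$$V_\star=V\big(\operatorname{span}\{\text{eigenvectors of }\Delta\text{ with eigenvalue}>1\}\big).$$

Our hardness assumption is part of Conjecture 3 of Brennan and Bresler (2020).

**Conjecture BPC (bipartite planted clique).** Let $m_0$ and $p_0$ be polynomially related, with $\kappa=o(\sqrt{m_0})$ and $s_0=o(\sqrt{p_0})$. Consider an $m_0\times p_0$ matrix of fair bits. No randomized polynomial-time test distinguishes it, with vanishing error, from one in which a uniformly random $\kappa\times s_0$ submatrix is set to ones.

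The *partite version* makes the same assertion when the rows form $\kappa$ known groups of equal size and one planted row is drawn from each.

**Theorem 3.4.** *The following hold for the class $\mathcal G$.*

*(i) A consistent selector exists if $n\gg s\log p$. None exists if $n\ll s\log p$, even when $X$ is observed.*

*(ii) Suppose that $\operatorname{range}(C)\subseteq V_\star$. Whenever $n\gg s\log p$, a polynomial-time selector recovers $S$ exactly with high probability.*

*(iii) Suppose that $\operatorname{range}(C)\not\subseteq V_\star$. A consistent polynomial-time selector exists if $n\gg s^2\log p$. If $1$ is not an eigenvalue of $\Delta$ and Conjecture BPC holds, none exists when $n\le s^{2-\eta}$, for any fixed $\eta>0$.*

The proof is in Appendix D. In case (iii), the signal splits into two independent parts. One of them is centered, lies below the spectral threshold, and depends on the covariates. The theorem shows that such a splitting is the only obstruction.

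**Remark 3.5.** The spectrum of the network does not decide which case applies. Take $\mu=0$ and
$$\Delta=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad C=\begin{pmatrix}1/4&t\\t&1/4\end{pmatrix},\qquad|t|<1/4.$$
The law of $A$ does not depend on $t$, and the second direction produces no outlying eigenvalue. For every $t\ne0$, the covariates that predict the first direction also expose the second, and $n\gg s\log p$ suffices. At $t=0$, polynomial-time selection needs $s^{2+o(1)}$ vertices under Conjecture BPC.

### 3.3 Sparse Binary Networks

Balanced communities are the basic binary example in which the trivial seed fails. Fix $a>b>0$ and $h>0$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Join $i$ and $j$ with probability $a/n$ if $\sigma_i=\sigma_j$, and with probability $b/n$ otherwise. For a set $S$ of size $s$, let
$$Z_i=h\sigma_iv+\mathcal N(0,I_p),\qquad v=\mathbf 1_S/\sqrt s.\tag{3}$$
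This is an RDPG with $X_i=\big(\sqrt{(a+b)/2},\ \sigma_i\sqrt{(a-b)/2}\big)^\top$. Its coefficient matrix $B$ is a fixed non-zero multiple of $ve_2^\top$.

**Theorem 3.6.** *In this model, the following hold.*

*(a) If $(a-b)^2>2(a+b)$, a consistent polynomial-time selector exists whenever $n\gg s\log p$.*

*(b) Suppose that $(a-b)^2<2(a+b)$. Let $\mathbb P$ be the law of $(A,Z)$ with $S$ uniformly random. Under $\mathbb P_0$, let $A$ be Erdős–Rényi with edge probability $(a+b)/(2n)$, and let $Z$ be independent standard Gaussian noise. For $D=o(s^2/n)$,*
$$\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f(A,Z)}{\sqrt{\mathbb E_{\mathbb P_0}f(A,Z)^2}}=O(1).$$

*(c) If $a-b<2$ and the partite version of Conjecture BPC holds, no consistent polynomial-time selector exists when $n\le s^{2-\eta}$, for any fixed $\eta>0$.*

The proof is in Appendix E. Part (b) is unconditional, and is the standard low-degree evidence for hardness (Hopkins and Steurer, 2017; Ding et al., 2024). It bears on selection because, when $n\gg s\log p$, a consistent selector distinguishes $\mathbb P$ from $\mathbb P_0$. The normalized sum of the selected covariates has sample variance $1+h^2+o_P(1)$ under $\mathbb P$. Under $\mathbb P_0$, it is $1+o_P(1)$ uniformly over sets of size at most $2s$.

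## 4 Discussion and Conclusion

Finding the covariates that drive a network does not require recovering its latent positions. For generic parameters, a network of bounded degree gives the same rates as the positions themselves. For non-critical Gaussian networks, the accessible subspace identifies all the exceptions, and in them the extra cost is purely computational.

Our hardness results are conditional. They use the unbalanced bipartite form of the planted clique conjecture, which we do not know to follow from the usual form. As in Gao et al. (2017), they also rely on $\Sigma_Z$ being unknown.

Three questions remain open. The first is the critical case, in which $\Delta$ has eigenvalue $1$. The second is to extend the reduction in Theorem 3.6(c) to the whole range covered by Theorem 3.6(b). The third is a full classification for binary networks, where nonlinear functions of the responses may reach directions outside $V(W)$.

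## A Proof of Theorem 3.1

We use three standard facts. Let $I$ be a fixed block whose size $m$ is of order $n$. Sub-Gaussian and Bernstein bounds give, with high probability,
$$\begin{gathered}\max_{i,j}|Z_{ij}|+\max_i\|X_i\|\lesssim\sqrt\ell,\qquad\max_j\|Ze_j\|+\|X\|_F+\|ZB\|_F\lesssim\sqrt n,\\ \frac1m\left\|Z_I^\top(X_I-Z_IB)\right\|_{2,\infty}\lesssim\sqrt{\ell/n}.\end{gathered}\tag{4}$$
The last bound uses $\mathbb EZ_1(X_1-B^\top Z_1)^\top=0$.

By Lemma 1 of Loh and Wainwright (2012), with high probability every $u\in\mathbb R^p$ satisfies
$$c\|u\|^2-K'\frac\ell n\|u\|_1^2\le\frac1m\|Z_Iu\|^2\le K'\|u\|^2+K'\frac\ell n\|u\|_1^2.\tag{5}$$

Finally, consider weights $c_{ik}$ on distinct edges, determined by $(X,Z)$ and the other edges. With conditional probability at least $1-2e^{-x}$,
$$\Big|\sum c_{ik}N_{ik}\Big|\le\sqrt{2Kx/n}\,\Big(\sum c_{ik}^2\Big)^{1/2}+Kx\max|c_{ik}|\tag{6}$$
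(Boucheron et al., 2013, Section 2.4).

**Lemma A.1.** *Suppose that $\|Y\|_F=O_P(\sqrt n)$ at the start of round $t$. Clipping changes $X^\top Y/n$ by $o_P(1)$. With $M=X^\top Y/n$ after clipping and $\delta=\hat\Theta-BM$,*
$$\|\delta\|_F=O_P(\varepsilon_n),\qquad\sum_j\|\delta_j\|=O_P(\sqrt s\,\varepsilon_n).$$
*The appended columns have norm $O_P(\sqrt n)$, and*
$$\frac1nX_{I_t}^\top R=w\Delta M+o_P(1),\qquad\frac1nX_{I_t}^\top Z_{I_t}\hat\Theta=wCM+o_P(1).$$

*Proof.* The clipped entries have total absolute value at most $n^{-1/4}\|Y\|_F^2$. By (4), clipping changes $X^\top Y/n$ by $O_P(\sqrt\ell\,n^{-1/4})=o_P(1)$.

Write $I=I_t$. Since $Y$ is supported on earlier blocks,
$$R=Z_IBM+(X_I-Z_IB)M+N_IY,\tag{7}$$
and $Y$ does not depend on the edges appearing in $N_IY$.

For a column $y$ of $Y$ and a covariate $j$, apply (6) with $c_{ik}=Z_{ij}y_k/m$ and $x=2\ell$. A union bound gives, with high probability,
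$$\max_j\frac1m\left|(Z_I^\top N_Iy)_j\right|\lesssim\|y\|\sqrt\ell/n+\ell^{3/2}n^{-3/4}.\tag{8}$$
The last term is $o(\sqrt{\ell/n})$ by Assumption 3. The indicator column ensures that $\|Y\|_F\gtrsim\sqrt n$, and (4) gives $\|M\|_F\lesssim\|Y\|_F/\sqrt n$. For large $K_1$, we conclude that with high probability
$$\frac1m\|Z_I^\top(R-Z_IBM)\|_{2,\infty}\le\alpha/2.$$

Comparing the objective (2) at $\hat\Theta$ and at $BM$ now yields
$$\frac1m\|Z_I\delta\|_F^2\le3\alpha\sum_{j\in S}\|\delta_j\|-\alpha\sum_{j\notin S}\|\delta_j\|.$$
Hence $\sum_j\|\delta_j\|\le4\sqrt s\|\delta\|_F$. Apply (5) to each column of $\delta$. By Minkowski's inequality, the squared $\ell_1$ norms of the columns sum to at most $(\sum_j\|\delta_j\|)^2$. As $\varepsilon_n\to0$,
$$\frac c2\|\delta\|_F^2\le\frac1m\|Z_I\delta\|_F^2\le3\alpha\sqrt s\,\|\delta\|_F.$$
This proves the bounds on $\delta$, and also $\|Z_I\delta\|_F=O_P(\sqrt n\,\varepsilon_n)$.

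Conditional second moments give $\|N_IY\|_F=O_P(\sqrt n)$ and $\|X_I^\top N_IY\|_F/n=O_P(n^{-1/2})$. By the law of large numbers, $X_I^\top X_I/n\to w\Delta$ and $X_I^\top Z_IB/n\to wC$ in probability. The remaining claims follow from $R=X_IM+N_IY$ and $Z_I\hat\Theta=Z_IBM+Z_I\delta$. ∎

*Proof of Theorem 3.1.* By induction, Lemma A.1 applies in every round. If $Y$ reaches a subspace $W'$ before a round, it reaches $W'+\Delta W'+CW'$ afterwards. Starting from $W+\operatorname{span}(\mu)$, this increasing chain stabilizes at $V$ within $d-1$ steps. So the weights used in rounds $L$ and $L+1$ reach $V$.

**(a)** In the last round, there is a matrix $J=O_P(1)$ with $MJ=P_V+o_P(1)$. Uniformly in $j$,
$$\|P_VB_j\|\le\|J\|\,\|(BM)_j\|+o_P(1)\|B_j\|.$$
Since $\tau=o(\beta)$, with high probability
$$\min_{j\in S_c}\|(BM)_j\|\ge3\tau.\tag{9}$$
The rows of $BM$ outside $S$ vanish. Thus every index counted in (a) has $\|\delta_j\|\ge\tau$, and there are at most $\|\delta\|_F^2/\tau^2$ such indices.

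**(b)** In this part, $Z$, $R$ and $m$ refer to the differenced regression. Its design satisfies (5) and the entry and column bounds in (4). Let $\tilde Z$ consist of the columns of $Z$ in $S$, and let $\Pi$ project onto their span. Put $\mathcal E=R-ZBM$. Let $\Theta^\circ$ be the least squares fit supported on $S$. Define
$$u^{(j)}=\tilde Z(\tilde Z^\top\tilde Z)^{-1}e_j\quad(j\in S),\qquad u^{(j)}=\frac1m(I-\Pi)Ze_j\quad(j\notin S).$$
For $j\in S$, the vector $\mathcal E^\top u^{(j)}$ is row $j$ of $\Theta^\circ-BM$. For $j\notin S$, it is row $j$ of $Z^\top(R-Z\Theta^\circ)/m$. The rows of the latter matrix in $S$ are zero.

By (4) and (5), $\max_j\|u^{(j)}\|\lesssim n^{-1/2}$ with high probability. We also claim that $\max_{i,j}|u^{(j)}_i|\lesssim\sqrt\ell/n$. To see this, put $G_{-i}=\tilde Z^\top\tilde Z-\tilde Z_i\tilde Z_i^\top$. Its least eigenvalue is $\gtrsim n$, because $\|\tilde Z_i\|^2\lesssim s\ell=o(n)$. The Sherman–Morrison formula gives
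$$|u^{(j)}_i|\le|\tilde Z_i^\top G_{-i}^{-1}e_j|\quad(j\in S),\qquad|u^{(j)}_i|\le\frac1m|Z_{ij}-\tilde Z_i^\top\hat\gamma_{-i,j}|\quad(j\notin S).$$
Here $\hat\gamma_{-i,j}$ is the coefficient from regressing column $j$ on $\tilde Z$ without row $i$, and has norm $\lesssim1$. Given the other rows, both bounds are sub-Gaussian with scale $\lesssim1/n$. A union bound proves the claim.

The matrix $\mathcal E$ consists of differences of rows of $EM$ and of $NY$. The first part is centered and sub-Gaussian given the design and earlier blocks, by independence of $E_i$ and $Z_i$. The second is handled by (6), exactly as in (8). So $\max_j\|\mathcal E^\top u^{(j)}\|\le\alpha/2$ with high probability. Since $\alpha=o_P(\tau)$, (9) with $c=1$ gives $\min_{j\in S}\|\Theta^\circ_j\|\ge2\tau$.

Suppose that the current set satisfies $|T\triangle S|\le s$, as it does initially. Write the next fit as $\Theta^\circ+\delta$. Comparing objectives gives
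$$\frac1{2m}\|Z\delta\|_F^2\le\alpha\sum_{j\in S\triangle T}\|\delta_j\|-\frac\alpha2\sum_{j\notin S\cup T}\|\delta_j\|.$$
Hence $\sum_j\|\delta_j\|\le3\sqrt{2s}\|\delta\|_F$, and (5) gives $\|\delta\|_F\le K'\alpha\sqrt{|S\triangle T|}$. Each error of the next set $T'$ has $\|\delta_j\|\ge\tau$. Therefore
$$|T'\triangle S|\le(K'\alpha/\tau)^2|T\triangle S|\le\tfrac12|T\triangle S|.$$
This holds for all repetitions on a single event of high probability, which proves (b).

**(c)** Put $M^*=X^\top Y^*/n$. By Lemma A.1, $M^*=w\Delta M+o_P(1)$, where $M$ belongs to round $L$. Those weights reach $\mathbb R^d$ and $\Delta$ is invertible, so the $d$-th singular value of $M^*$ has reciprocal $O_P(1)$.

The matrix $Y^*$ is supported on $I_L$ and does not depend on edges inside $I_L$. The edge noise in $\hat G$ therefore has conditional variance $O_P(1/n)$. The omitted diagonal terms of the signal contribute $O_P(\ell/n)$. Hence
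$$\hat G=M^{*\top}M^*+O_P(n^{-1/2}).$$
Weyl's inequality gives $\|\hat D^{-1}\|=O_P(1)$. The matrix $\tilde Q=M^*\hat U\hat D^{-1/2}$ then satisfies $\tilde Q^\top\tilde Q=I+O_P(n^{-1/2})$, so it lies within $O_P(n^{-1/2})$ of an orthogonal matrix $Q$. Finally,
$$\hat B-BQ=(\hat\Theta^*-BM^*)\hat U\hat D^{-1/2}+B(\tilde Q-Q).$$
Lemma A.1 and $\|B\|_F^2\le K\operatorname{tr}C$ give both bounds. ∎

## B Proof of Theorem 3.3

Write $\hat\Sigma=Z_I^\top Z_I/m$ and $\xi=Z_I^\top(X_I-Z_IB)/m$, with primes for the same quantities on $I'$. Expanding the loss gives
$$\mathcal L(BB^\top+\delta)-\mathcal L(BB^\top)=\frac1{2m^2}\|Z_I\delta Z_{I'}^\top\|_F^2-\langle\Xi,\delta\rangle,\tag{10}$$
where
$$\Xi=\hat\Sigma B\xi'^\top+\xi B^\top\hat\Sigma'+\xi\xi'^\top+\frac n{m^2}Z_I^\top N_{I,I'}Z_{I'}.$$

**The convex estimator.** By (4) and (6), all entries of $\Xi$ are $\lesssim\sqrt{\ell/n}$ with high probability. Put $\delta=\hat\Psi_1-BB^\top$. Since $BB^\top$ has at most $s^2$ non-zero entries, the comparison used in Lemma A.1 gives
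$$\|\delta\|_1\le4s\|\delta\|_F,\qquad\frac1{m^2}\|Z_I\delta Z_{I'}^\top\|_F^2\lesssim s\sqrt{\ell/n}\,\|\delta\|_F.$$
Minkowski's inequality and (4) give $m^{-1}\sum_{k\in I'}\|\delta Z_k\|_1^2\lesssim\|\delta\|_1^2$. Apply (5) first to the vectors $\delta Z_k$ and then to the rows of $\delta$. This yields
$$\frac1{m^2}\|Z_I\delta Z_{I'}^\top\|_F^2\ge c^2\|\delta\|_F^2-K'\frac\ell n\|\delta\|_1^2\ge\frac{c^2}2\|\delta\|_F^2$$
when $s^2\ell=o(n)$. The first claim follows.

**The exhaustive estimator.** Now $\delta=\hat\Psi_0-BB^\top$ has rank at most $2d$ and at most $2s$ non-zero rows and columns. Applying (5) twice to sparse vectors shows that the quadratic term in (10) is $\gtrsim\|\delta\|_F^2$. Also,
$$\langle\Xi,\delta\rangle\le\sqrt{2d}\,\|\delta\|_F\max_{u,u'}u^\top\Xi u',$$
where $u,u'$ range over $2s$-sparse unit vectors. By (4) and (5), the first three terms of $\Xi$ contribute $O_P(\varepsilon_n)$ to this maximum. For fixed $u,u'$, the last term is conditionally Gaussian with variance $\lesssim1/n$. A union bound over supports and $1/4$-nets, involving at most $(9p)^{4s}$ pairs, bounds its maximum by $O_P(\varepsilon_n)$. Since (10) is non-positive at $\delta$, the second claim follows. ∎

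## C Supporting Results for the Reductions

By *noise* we mean a matrix of independent standard Gaussians. Suppose that $\Omega=xv^\top+\text{noise}$, and that $F$ is independent of the noise with $\|F\|\le1$. For fresh noise $\Xi$, a covariance calculation gives
$$F\Omega+(I-FF^\top)^{1/2}\Xi=(Fx)v^\top+\text{noise},\tag{11}$$
where the new noise is independent of $F$. We can thus apply a contraction to $x$ without knowing $x$ or $v$.

**Lemma C.1.** *Let $m_0,p_0,\kappa,s_0$ lie between fixed positive powers of $n$. There is a $\lambda$ of order $1/\log n$ with the following property. Suppose that a randomized polynomial-time procedure receives*
$$\Omega=\lambda\mathbf 1_{\mathcal R}\mathbf 1_{S_0}^\top+\text{noise}\in\mathbb R^{m_0\times p_0}\tag{12}$$
*and returns $T$ with $|T\triangle S_0|\le s_0/10$ with probability at least $c>0$. Suppose that it does so for every admissible planted row set $\mathcal R$ and column set $S_0$. Then the corresponding planted clique problem can be solved in polynomial time with vanishing error.*

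*Proof.* Let $\varphi$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\lambda_0,1)$, where $\lambda_0=c_0/\sqrt{\log n}$. For small $c_0$, a Gaussian tail bound gives
$$\omega:=\int(\varphi_1-2\varphi)_+=o\big(1/(m_0p_0)\big).$$
Replace each one in the input matrix by a draw from $\min(\varphi_1,2\varphi)/(1-\omega)$, and each zero by a draw from $(2\varphi-\varphi_1)_+/(1+\omega)$. Both can be sampled by rejection from $\varphi$. Up to total variation $O(\omega)$, a fair bit becomes $\mathcal N(0,1)$ and a planted bit becomes $\mathcal N(\lambda_0,1)$.

Let $J=\lceil\log n\rceil$. Apply (11) with $F$ equal to $J$ stacked copies of $I/\sqrt J$. Given $(\mathcal R,S_0)$, this produces $J$ independent copies of (12) with $\lambda=\lambda_0/\sqrt J$, up to total variation $o(1)$. Run the procedure on each. With high probability at least one run succeeds.

For each output $T$, collect the rows of the original matrix with at least $0.8s_0$ ones in $T$. Declare a planted clique if, for some $T$, there are exactly $\kappa$ such rows and they share at least $s_0$ all-one columns.

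With high probability, every non-planted row has at most $0.6s_0$ ones in $S_0$. A successful run then collects exactly $\mathcal R$, and we declare a clique. Under the null, a $\kappa\times s_0$ submatrix of ones exists with probability at most $m_0^\kappa p_0^{s_0}2^{-\kappa s_0}\to0$. ∎

The next lemma lets us replace the posterior of the positions by a simpler law.

**Lemma C.2.** *Suppose that under $\mathbb P$, for $H\in\mathcal A$, the law of $X$ given $H$ has density proportional to $e^{-U}$ with respect to a probability measure $\nu_H$. Suppose that $U\ge0$ and $\int U\,d\nu_H\le K'$. Form $\mathbb Q$ by replacing this conditional law with $\nu_H$, keeping the law of $H$ and the law of all other variables given $(H,X)$. Then every event $\mathcal F\subseteq\{H\in\mathcal A\}$ satisfies*
$$\mathbb Q(\mathcal F)\ge e^{-K'}\,\mathbb P(\mathcal F).$$

*Proof.* On $\{H\in\mathcal A\}$, Jensen's inequality gives $d\mathbb P/d\mathbb Q=e^{-U}/\int e^{-U}d\nu_H\le e^{K'}$. ∎

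## D Proof of Theorem 3.4

Let $g(z)$ be the integral of $(z-x)^{-1}$ against the semicircle law on $[-2,2]$. It satisfies $g+1/g=z$, and $g(\theta+1/\theta)=\min(\theta,1/\theta)$ for $\theta>0$. We use two known facts about the GOE matrix $N$.

- Add to $N$ an independent positive semidefinite matrix of fixed rank whose non-zero eigenvalues converge. Each limit $\theta>1$ produces one eigenvalue converging to $\theta+1/\theta$. All other eigenvalues lie in $[-2-o_P(1),2+o_P(1)]$ (Benaych-Georges and Nadakuditi, 2011).
- For fixed $z>2$, we have $\operatorname{tr}(zI-N)^{-1}=ng(z)+O_P(1)$ (Bai and Yao, 2005).

### D.1 Upper Bounds

Models in $\mathcal G$ satisfy Assumptions 1 and 2 with a larger constant. Our bounds hold along every sequence of such models, and hence uniformly.

Since $B_j\in\operatorname{range}(C)$, row $j$ of $BB^\top$ satisfies
$$\|BB_j\|^2\ge B_j^\top CB_j/K\gtrsim\|B_j\|^2.$$
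Suppose that an estimator of $BB^\top$ has Frobenius error $O_P(r_n)$ with $r_n\to0$. Thresholding its row norms at $\sqrt{r_n/s}$ then makes $O_P(r_ns)$ errors. Theorem 3.3 thus gives the existence claims in (i) and (iii).

For (ii), add to the trivial seed $\sqrt n$ times the top $L$ unit eigenvectors of $A_{I_0,I_0}$. Put $n_0=|I_0|$ and $w_0=1-(L+1)w$. Then
$$\tilde A:=\sqrt{n/n_0}\,A_{I_0,I_0}=\tilde X\tilde X^\top+\tilde N,\qquad\tilde X=(nn_0)^{-1/4}X_{I_0}.$$
Here $\tilde N$ is a GOE matrix of size $n_0$, and $\tilde X^\top\tilde X\to\tilde\Delta:=\sqrt{w_0}\,\Delta$. Choose $w$ so small that $\tilde\theta:=\sqrt{w_0}\,\theta>1$ for every eigenvalue $\theta>1$ of $\Delta$.

By rotational invariance, $\tilde X^\top(zI-\tilde N)^{-1}\tilde X\to g(z)\tilde\Delta$ in probability, locally uniformly off $[-2,2]$. On a small circle around $\tilde\theta+1/\tilde\theta$, the Woodbury identity gives
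$$\tilde X^\top(zI-\tilde A)^{-1}\tilde X\to g(z)\tilde\Delta\,\big(I-g(z)\tilde\Delta\big)^{-1}.$$
Integrating around the circle yields
$$\tilde X^\top\hat\Pi\tilde X\to(\tilde\theta-1/\tilde\theta)\,\Pi_\theta.$$
Here $\hat\Pi$ is the spectral projection of $\tilde A$ for the enclosed eigenvalues, and $\Pi_\theta$ is that of $\Delta$ for $\theta$.

The enclosed eigenvalues are among the top $d$. The corresponding columns $M_\theta$ of $X^\top Y/n$ therefore satisfy $M_\theta M_\theta^\top\to c_\theta\Pi_\theta$ for some $c_\theta>0$. Taking $u=M_\theta^\top x/c_\theta$ shows that the seed reaches every $x$ in this eigenspace. Theorem 3.1(b) now applies with $V=V_\star$ and $\tau^2=\varepsilon_n/s$, proving (ii).

### D.2 A Subfamily of Models

Put $\Sigma_X=\Delta-\mu\mu^\top=C+\Sigma_E$. The subspace $V_\star$ contains $\mu$ and is invariant under the symmetric matrices $\Delta$ and $C$. So $\Sigma_X$, $\Sigma_E$ and $C$ are block diagonal with respect to $V_\star\oplus V_\star^\perp$. Since $\Sigma_E\preceq\Sigma_X$, we can write
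$$\Sigma_E^{-1}-\Sigma_X^{-1}=\sum_{t=1}^r\gamma_t\gamma_t^\top,$$
where $1\le r\le d$ and each $\gamma_t\neq0$ lies in $V_\star$ or in $V_\star^\perp$. If $\operatorname{range}(C)\not\subseteq V_\star$, at least one lies in $V_\star^\perp$.

Let $p_0=\lfloor p/r\rfloor$ and $s_0=\lfloor s/r\rfloor$. For sets $S_t\subseteq\{1,\dots,p_0\}$ of size $s_0$, put $v_t=\mathbf 1_{S_t}/\sqrt{s_0}$. Draw $X_i\sim\mathcal N(\mu,\Sigma_X)$, and let $Z_i$ consist of the $r$ blocks
$$Z_i^{(t)}=\gamma_t^\top(X_i-\mu)\,v_t+\mathcal N(0,I_{p_0}),\tag{13}$$
padded with noise to dimension $p$. Gaussian conditioning gives
$$\operatorname{Cov}(X_i\mid Z_i)=\Sigma_E,\qquad\mathbb E[X_i\mid Z_i]=\mu+\sum_t\Sigma_E\gamma_t\,v_t^\top Z_i^{(t)}.$$
The explained covariance is thus $C$, and the non-zero rows of $B$ are the vectors $\Sigma_E\gamma_t/\sqrt{s_0}$. The eigenvalues of $\Sigma_Z$ lie between $1$ and a constant. These models therefore belong to $\mathcal G$.

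For the lower bound in (i), take $S_1$ uniformly random and fix the other sets. Comparing with the model in which the first block is pure noise, the mutual information between $S_1$ and $(A,X,Z)$ is at most $n\gamma_1^\top\Sigma_X\gamma_1/2=O(n)$. There are at least $(p_0/s_0)^{s_0}$ candidate sets. At most $(10ep_0/s_0)^{s_0/10}$ of them lie within Hamming distance $s_0/10$ of any given set. By Fano's inequality, any selector comes this close with probability $O(n/(s\log p))$. This completes (i).

### D.3 Hardness

Suppose that we are in case (iii), that $n\le s^{2-\eta}$, and that a consistent polynomial-time selector exists. We build the procedure required by Lemma C.1.

**Step 1: splitting the network.** Let $k=\dim V_\star^\perp$. Choose an orthonormal eigenbasis for $\Delta$ on $V_\star^\perp$, with eigenvalues $\theta_1,\dots,\theta_k$. These lie in $(0,1)$, by the definition of $V_\star$ and because $1$ is not an eigenvalue. Put $\Lambda=\operatorname{diag}(\theta_1,\dots,\theta_k)$.

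Let $X'$ and $X''$ hold the coordinates of the positions in $V_\star$ and $V_\star^\perp$. They are independent, and $X''=(x_1,\dots,x_k)$ has independent $\mathcal N(0,\Lambda)$ rows. We have
$$A=\frac1nX'X'^\top+H,\qquad H=\frac1nX''X''^\top+N.$$
Call block $t$ of (13) *hidden* if $\gamma_t\in V_\star^\perp$. The hidden blocks depend on the positions only through $X''$, and the others only through $X'$. Let $\mathbb P$ be the model in which $S_t=S_0$ for every hidden block and the remaining sets are fixed.

**Step 2: the posterior of $X''$.** The GOE density is proportional to $\exp(-n\operatorname{tr}N^2/4)$. Up to a constant, the log density of $X''$ given $H$ is therefore
$$-\sum_{l=1}^k\frac{\|x_l\|^2}{2\theta_l}+\frac12\sum_{l=1}^kx_l^\top Hx_l-\frac1{4n}\|X''^\top X''\|_F^2.$$
Completing the square turns this, again up to a constant, into
$$-\frac12\sum_{l=1}^kx_l^\top(z_lI-H)x_l-U,\qquad z_l=\theta_l+\frac1{\theta_l},\qquad U=\frac1{4n}\|X''^\top X''-n\Lambda\|_F^2.$$

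Every $z_l$ exceeds $2$. Fix $z_0$ with $2<z_0<\min_lz_l$, and put $G_l=(z_lI-H)^{-1}$. Let $\mathcal A$ be the set of $H$ such that
$$\|H\|\le z_0\qquad\text{and}\qquad|\operatorname{tr}G_l-n\theta_l|\le\sqrt n\quad\text{for all }l.$$
Then $\mathbb P(H\in\mathcal A)\to1$. Indeed, all $\theta_l<1$, so $H$ has no outlying eigenvalues and $g(z_l)=\theta_l$. Further, $G_l-(z_lI-N)^{-1}$ has rank at most $k$ and, with high probability, bounded norm. The trace condition thus follows from the corresponding fact for $N$.

For $H\in\mathcal A$, let $\nu_H=\bigotimes_l\mathcal N(0,G_l)$. Then
$$\int U\,d\nu_H=\frac1{4n}\Big[\sum_l\big\{(\operatorname{tr}G_l-n\theta_l)^2+2\operatorname{tr}G_l^2\big\}+\sum_{l\ne l'}\operatorname{tr}G_lG_{l'}\Big]\le K'.$$
Let $\mathbb Q$ be the law in Lemma C.2. Under $\mathbb P$, the selector makes at most $s_0/10$ errors with high probability. Under $\mathbb Q$, it does so and $H\in\mathcal A$ with probability at least $e^{-K'}-o(1)$, uniformly in $S_0$.

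**Step 3: sampling from $\mathbb Q$ without knowing $S_0$.** Take $m_0=kn$ and $\kappa=\lfloor\sqrt{m_0}/\log n\rfloor$. Together with $p_0$ and $s_0$, these satisfy the conditions of Conjecture BPC. We are given $\Omega$ as in (12).

Sample $H$ from its marginal law, using auxiliary positions that are then discarded. Stop if $H\notin\mathcal A$. Define the linear map
$$\mathcal T(y_1,\dots,y_k)=\Big(\sum_{l=1}^k\gamma_{t,l}\,G_l^{1/2}y_l\Big)_{t\text{ hidden}},\qquad y_l\in\mathbb R^n,$$
where $\gamma_{t,l}$ are the coordinates of $\gamma_t$ in the chosen basis. Its norm is bounded on $\mathcal A$.

Independently draw a Haar orthogonal matrix $O$ of size $m_0$, and a variable $\chi$ distributed as the length of a standard Gaussian vector in $\mathbb R^{m_0}$. Set
$$F=\frac{\chi}{\lambda\sqrt{\kappa s_0}}\,\mathcal TO.$$
With high probability $\chi^2\le2m_0$, and then
$$\|F\|^2\lesssim\frac{n\log^2n}{\kappa s}\lesssim\frac{\sqrt n\,\log^3n}{s}\to0,$$
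because $n\le s^{2-\eta}$. Stop if $\|F\|>1$. Otherwise, (11) produces
$$(\mathcal Ty)\,\frac{\mathbf 1_{S_0}^\top}{\sqrt{s_0}}+\text{noise},\qquad y=\chi\,O\mathbf 1_{\mathcal R}/\sqrt\kappa.$$

The vector $y$ is standard Gaussian and independent of $H$. So the vectors $x_l=G_l^{1/2}y_l$ have law $\nu_H$, and the output consists of the hidden blocks (13) for these positions. Sample $X'$ and the other covariates directly, and set $A=X'X'^\top/n+H$. Up to total variation $o(1)$, the pair $(A,Z)$ has its law under $\mathbb Q$.

Run the selector and return its output in one hidden block. By Step 2, this procedure meets the hypothesis of Lemma C.1, contradicting Conjecture BPC. ∎

## E Proof of Theorem 3.6

**(a)** The model satisfies Assumptions 1 and 2, and $\beta$ is of order $s^{-1/2}$. For small $w$, the subgraph on $I_0$ is still above the Kesten–Stigum threshold. By Massoulié (2014) or Mossel et al. (2018), a polynomial-time algorithm finds signs $\hat\sigma$ with $|\sum_{i\in I_0}\hat\sigma_i\sigma_i|\ge cn$ with high probability.

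Add $\hat\sigma$ to the trivial seed. The first column of $X^\top Y/n$ converges to a non-zero multiple of $e_1$. The second is bounded, and its second entry is bounded away from zero. The seed therefore reaches $\mathbb R^2$. Apply Theorem 3.1(a) with $\tau^2=\varepsilon_n/s$.

**(b)** We follow the Gaussian comparison of Bandeira et al. (2021). Put $q=(a+b)/(2n)$ and
$$\zeta=\frac{a-b}{2n\sqrt{q(1-q)}},\qquad\text{so that}\qquad n\zeta^2\to\frac{(a-b)^2}{2(a+b)}<1.$$
An orthonormal basis under $\mathbb P_0$ consists of products of standardized edge indicators over a set $\Gamma$ and normalized Hermite polynomials of degrees $k_{ij}$ in the $Z_{ij}$. Given $(\sigma,v)$, such a product has mean
$$\prod_{\{i,j\}\in\Gamma}\zeta\sigma_i\sigma_j\ \prod_{i,j}\frac{(h\sigma_iv_j)^{k_{ij}}}{\sqrt{k_{ij}!}}$$
under $\mathbb P$. The squared supremum in (b) is the sum of the squared unconditional means over products of degree at most $D$.

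Let $(\sigma',v')$ be an independent copy of $(\sigma,v)$, and put $\Upsilon=\sigma^\top\sigma'$. That sum is at most
$$\mathbb E\sum_{j=0}^D\frac1{j!}\Big(\frac{\zeta^2\Upsilon^2}2+h^2\Upsilon\,v^\top v'\Big)^j.$$
To see this, use $\Upsilon^2/2=n/2+\sum_{i<j}\sigma_i\sigma_j\sigma_i'\sigma_j'$ and expand. The expansion contains every required term. Each remaining term is a non-negative multiple of a squared expectation. The last display is in turn at most
$$\sum_{j=0}^D\frac{h^{2j}}{j!}\,\mathbb E\big[e^{\zeta^2\Upsilon^2/2}|\Upsilon|^j\big]\,\mathbb E(v^\top v')^j.\tag{14}$$

Choose $c>0$ with $\lim n\zeta^2+c<1$. We have $|\Upsilon|^j\le(nj/c)^{j/2}e^{c\Upsilon^2/(2n)}$, and $\mathbb Ee^{x\Upsilon^2/(2n)}\le(1-x)^{-1/2}$ for $0\le x<1$. So the first expectation in (14) is $\lesssim(nj/c)^{j/2}$.

The variable $s\,v^\top v'$ is hypergeometric, and its exponential moment is at most $\exp\{(e-1)s^2/p\}=O(1)$. So the second expectation is $\lesssim j!/s^j$. Hence (14) is at most a constant times
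$$\sum_{j=0}^D\Big(\frac{h^2\sqrt{nD/c}}s\Big)^j=O(1).$$

**(c)** Write the network as the union of two graphs. One is Erdős–Rényi with edge probability $b/n$, independent of everything else. The other, $H$, joins each pair with equal labels with probability $q'=(a-b)/(n-b)$.

Given $\sigma$, the graph $H$ is a disjoint union of two Erdős–Rényi graphs whose mean degrees tend to $(a-b)/2<1$. Let $\mathcal A$ be the set of graphs whose components have size at most $K'\log n$ and whose squared component sizes sum to at most $K'n$. For large $K'$, subcritical branching process bounds and Markov's inequality give $\mathbb P(H\in\mathcal A)\ge1/2$.

Let $\nu_H$ assign independent uniform signs to the components of $H$. The number of pairs with equal labels is $\{n^2+(\sum_i\sigma_i)^2\}/4-n/2$. So the law of $\sigma$ given $H$ has density proportional to $e^{-U}$ with respect to $\nu_H$, where
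$$U=\frac14\Big(\sum_i\sigma_i\Big)^2\log\frac1{1-q'}.$$
Under $\nu_H$, the mean of $(\sum_i\sigma_i)^2$ is the sum of the squared component sizes. Thus $\int U\,d\nu_H$ is bounded on $\mathcal A$. By Lemma C.2, with $\mathbb Q$-probability bounded away from zero, $H\in\mathcal A$ and a consistent selector makes at most $s/10$ errors.

It remains to sample from $\mathbb Q$ on this event. Let $J$ be a power of two of order $\sqrt n\log n$. Take a partite instance with $\kappa=\lceil n/J\rceil$ groups of $J$ rows, $p_0=p$ and $s_0=s$. Then $\kappa=o(\sqrt{m_0})$.

In (12), multiply each group of rows by a normalized Hadamard matrix, and then multiply each row by an independent uniform sign. Each group has exactly one planted row, so the result is
$$\lambda\sqrt{s/J}\ y\,v^\top+\text{noise},$$
where $y$ has independent uniform sign entries.

Sample $H$ and the background graph, and stop if $H\notin\mathcal A$. Assign a distinct coordinate of $y$ to each component of $H$, and let $\mathcal T$ copy that coordinate to the vertices of the component. Then $\|\mathcal T\|^2\lesssim\log n$. The matrix $F=h\lambda^{-1}\sqrt{J/s}\,\mathcal T$ satisfies
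$$\|F\|^2\lesssim\sqrt n\,\log^4n/s\to0.$$
Applying (11) gives the covariates (3) with $\sigma=\mathcal Ty\sim\nu_H$. Running the selector and applying Lemma C.1 contradicts the partite version of Conjecture BPC. ∎
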